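\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A short derivation of the Green function for an extremal problem
in testing multivariate independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The efficiency theory of independence tests leads to a class of
boundary-value problems on the cube $[0,1]^m$, whose Green function was found
by Nazarov and Stepanova. We prove their theorem in a few lines, for every $m$
and every admissible set of boundary conditions. The function factors into the
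covariance of the Brownian sheet and a polynomial, affine in each variable,
evaluated at the coordinatewise maximum of the two arguments. The Dirichlet
conditions then reduce to the vanishing of this polynomial at certain vertices
of the cube, which is the definition of its coefficients. The factorization
also shows that the Green function is nonnegative.

\bigskip
\noindent\textbf{Keywords}: Green function; extremal problem; multilinear
extension; Brownian sheet; tests of independence

\medskip
\noindent\textbf{AMS Subject Classification}: 35C05; 62G10; 62G20
\end{abstract}

\section{Introduction}

Suppose that a sample is drawn from an $m$-variate distribution function (df)
$F$ with margins $F_1,\ldots,F_m$, $m\geq 2$, and that one wants to test
$$H_0: F\equiv F_1F_2\ldots F_m.$$
To find the alternatives against which a given test is locally optimal, one
often has to minimize the $L_2$-norm of the mixed derivative of a function that
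vanishes on prescribed faces of the unit cube. The bivariate problems of this
kind go back to \citet[Ch.~5]{nik} and \citet{nn}. For arbitrary $m$ and an
arbitrary family of faces, the Green function of the corresponding
boundary-value problem is given by the main result of \citet[Th.~1]{ns10},
which is Theorem~1 below. It is a linear combination of product kernels whose
coefficients $a_U$ solve a recurrence.

The formula appears already in \citet[Lemma~3]{ns09}, where the boundary
conditions are asserted without a detailed check. The only such check known to
us is that of \citet{ns10}, and most of it concerns the Dirichlet conditions.
For each face, indexed by a set $U$, the kernels are restricted to the face
and partitioned into classes with equal restrictions. One then needs the
cancellations $\sum_{W:\,W\cup U=V}a_W=0$ for all $V\supsetneq U$. These are not
among the equations of the recurrence; they follow from it by a further
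induction, which is left to the reader.

The proof given here needs neither the partition nor the cancellations. We
write the function as
$$P(\x\vee\xib)\prod_{j=1}^m\min(x_j,\xi_j),$$
where $\vee$ is the coordinatewise maximum and $P$ is affine in each variable.
The recurrence, exactly as it stands, says that $P$ vanishes at the vertices of
the prescribed faces, and the Dirichlet conditions follow at once. A single
differentiation gives both the equation and the natural boundary conditions.
That last step is adapted from \citet{ns10}, with a correction (see Remark~2).

The ingredients are classical. The factorization is an analogue of the form
$u(\min(x,\xi))\,v(\max(x,\xi))$ of a Sturm--Liouville Green function, and $P$
is a multilinear extension in the sense of \citet{owen}. The identity
$x\xi=\min(x,\xi)\max(x,\xi)$ is used by \citet[Th.~2]{cc} to split the Brownian
sheet into independent components; a related decomposition for independence
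tests is due to \citet{deh}. Our contribution is to use this identity to move
the Dirichlet conditions to the vertices.

Section~2 sets up the problem. Section~3 contains Theorem~1 and its proof,
followed by the uniqueness of the Green function and the solution of the
extremal problem. Section~4 gives a direct proof of the accompanying limit
theorem for empirical processes.

\section{Extremal problem and boundary conditions}

Put $I^m=[0,1]^m$, $M=\{1,\ldots,m\}$ and $\partial_j=\partial/\partial x_j$.
For $U\subset M$ (inclusions need not be strict), write $U^c=M\setminus U$ and
$\x_U=(x_j:j\in U)$. Let $\e_U$ be the vertex of $I^m$ whose coordinates equal
$1$ on $U$ and $0$ on $U^c$. The vertices of the face
$$S_U=\{\x\in I^m:\ x_j=1\ \text{for all } j\in U\}$$
are the points $\e_W$ with $W\supset U$.

The Hilbert space $\Hb^m$ is the completion, in the norm
$\|\Omega\|=\|\partial_1\ldots\partial_m\Omega\|_{L_2}$, of the smooth functions
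on $I^m$ that vanish whenever some $x_j=0$. Since smooth functions are dense in
$L_2(I^m)$, it consists precisely of the functions
\begin{equation}\label{H}
\Omega(\x)=\int_0^{x_1}\!\!\ldots\int_0^{x_m}\omega(\mathbf{y})\,d\mathbf{y},
\qquad \omega\in L_2(I^m),
\end{equation}
and its scalar product is $(\Omega_1,\Omega_2)=\int_{I^m}\omega_1\omega_2\,d\x$.

Fix a family $\M$, possibly empty, of nonempty subsets of $M$ such that
\begin{equation}\label{up}
U\in\M,\quad U\subset W\subset M\quad\Longrightarrow\quad W\in\M.
\end{equation}
The functions in $\Hb^m$ that vanish on every $S_U$, $U\in\M$, form a closed
subspace $\Hb^m_\M$. Given a finite measure $\mu$ on $I^m$, the extremal
problem is
\begin{equation}\label{ext}
\|\Omega\|\to\min,\qquad \Omega\in\Hb^m_\M,\qquad\int_{I^m}\Omega\,d\mu=1.
\end{equation}
In terms of the operators
$$D_V=\prod_{j\in V}\partial_j\prod_{j\notin V}\partial_j^2,\qquad V\subset M,$$
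the associated boundary-value problem consists of the Euler equation
$(-1)^m\lambda D_\emptyset\Omega=\mu$, with a Lagrange multiplier $\lambda$, and
the conditions
\begin{gather}
\Omega\in\Hb^m_\M,\label{dir}\\
D_V\Omega\big|_{S_V}=0\quad\text{for all } V\notin\M,\ V\neq\emptyset.
\label{nat}
\end{gather}
Derivatives are distributions in the open cube. The natural condition
\eqref{nat} means that $D_V\Omega$, paired with any test function of
$\x_{V^c}$, is a continuous function of $\x_V$ near $(1,\ldots,1)$ and tends to
zero at that point.

\begin{remark}
Nothing is lost by requiring $\emptyset\notin\M$. Indeed, $S_\emptyset=I^m$, so
otherwise $\Hb^m_\M=\{0\}$ and the problem is void. The notation $\M=2^M$ in
\citet[Remark~2]{ns10} stands for the family of all nonempty subsets.
\end{remark}

\section{The Green function and its factorization}

A Green function of the problem is a continuous function $\G$ on
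$I^m\times I^m$ such that, for each $\xib\in(0,1)^m$, the function
$\G(\cdot,\xib)$ satisfies \eqref{dir}, \eqref{nat} and
\begin{equation}\label{eq}
(-1)^mD_\emptyset\,\G(\x,\xib)=\delta(\x-\xib).
\end{equation}
Put $K_j=\min(x_j,\xi_j)$ and $k_j=x_j\xi_j$, and for $U\subset M$ let
$K_U=\prod_{j\in U}K_j$ and $k_U=\prod_{j\in U}k_j$.

\begin{theorem}[\citealp{ns10}]
Let the numbers $a_U$, $U\in\M$, be determined by the recurrence
\begin{equation}\label{rec}
\sum_{U\in\M,\ U\subset W}a_U=1\qquad\text{for all } W\in\M.
\end{equation}
Then the Green function of the problem is
\begin{equation}\label{G}
\G_\M(\x,\xib)=K_M-\sum_{U\in\M}a_UK_{U^c}k_U.
\end{equation}
\end{theorem}

\begin{proof}
Since $k_j=K_j\max(x_j,\xi_j)$, we have
\begin{equation}\label{fact}
\G_\M(\x,\xib)=K_M\,P(\x\vee\xib),\qquad
P(\tb)=1-\sum_{U\in\M}a_U\prod_{j\in U}t_j,
\end{equation}
and \eqref{rec} reads: $P(\e_W)=0$ for all $W\in\M$.

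Let $U\in\M$. By \eqref{up}, $P$ vanishes at every vertex of $S_U$. Being affine
in each variable, it vanishes on all of $S_U$. If $\x\in S_U$, then
$\x\vee\xib\in S_U$, and so $\G_\M(\x,\xib)=0$. Also, each term of \eqref{G} has
the form \eqref{H}, because $K_j$ and $k_j$ are integrals over $[0,x_j]$ of
bounded functions. This proves \eqref{dir}.

Let $V\notin\M$. By \eqref{up}, every $U\in\M$ contains some $j\notin V$. The
term $K_{U^c}k_U$ is linear in this $x_j$, so $D_V$ annihilates it. Hence, for
$\xib\in(0,1)^m$,
$$D_V\G_\M=D_VK_M=\prod_{j\in V}\mathbb{I}(x_j<\xi_j)
\prod_{j\notin V}\bigl(-\delta(x_j-\xi_j)\bigr).$$
For $V=\emptyset$ this is \eqref{eq}. For $V\neq\emptyset$ the right-hand side
vanishes in a neighborhood of $S_V$, which gives \eqref{nat}.
\end{proof}

\begin{remark}
In the arXiv text of \citet{ns10}, condition \eqref{nat} is checked by choosing
an index $j\in V\setminus U$. There is no such index when $V\subset U$, for
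instance when $U=M$. The index that \eqref{up} provides lies in $U\setminus V$,
and with this choice the equation becomes the case $V=\emptyset$ of the same
computation.
\end{remark}

\begin{remark}
If $W\notin\M$, then no subset of $W$ belongs to $\M$, so $P(\e_W)=1$.
Interpolating between the vertices gives
$P(\tb)=\sum_{W\notin\M}\prod_{j\in W}t_j\prod_{j\notin W}(1-t_j)$. Thus
\eqref{fact} yields a formula free of the recurrence:
$$\G_\M=\sum_{W\notin\M}k_W\prod_{j\notin W}(K_j-k_j).$$
In particular, $0\leq\G_\M\leq K_M$, and $\G_\M$ decreases pointwise as $\M$
grows. The summands are covariances of the independent components of the
Brownian sheet described by \citet{cc}. The Brownian sheet, the Brownian pillow
and the tucked Brownian sheet correspond to $P=1$, $P=\prod_j(1-t_j)$ and
$P=1-\prod_jt_j$, respectively.
\end{remark}

\citet{ns10} take two further facts as known: the Green function is unique, and
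it solves \eqref{ext}. We include proofs for completeness. The second is the
standard reproducing kernel argument (see \citealp{aron}).

\begin{proposition}
{\rm(a)} There is no Green function other than $\G_\M$.

{\rm(b)} Put $g=\int\G_\M(\cdot,\xib)\,d\mu(\xib)$ and $\lambda=\int g\,d\mu$.
If some function satisfies the constraints in \eqref{ext}, then $\lambda>0$ and
the unique solution of \eqref{ext} is $g/\lambda$.
\end{proposition}

\begin{proof}
(a) Let $u$ be the difference of two Green functions at a fixed interior
$\xib$. We first show, by induction on $|V|$, that $D_Vu=0$ for all
$V\notin\M$. For $V=\emptyset$ this follows from \eqref{eq}. Otherwise, for each
$j\in V$ we have $V\setminus\{j\}\notin\M$, and so
$\partial_jD_Vu=D_{V\setminus\{j\}}u=0$. Thus $D_Vu$ does not depend on $\x_V$,
and it is zero by \eqref{nat}.

The constants and the derivatives of test functions span a dense subspace of
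$L_2(0,1)$. Hence the products $\prod_{j\notin V}\varphi_j'(x_j)$, with
$V\subset M$ and $\varphi_j\in C_c^\infty(0,1)$, span a dense subspace of
$L_2(I^m)$. The function $\omega=\partial_1\ldots\partial_mu$ is orthogonal to
each of them. For $V\in\M$ this holds because $u|_{S_V}=0$ implies
$\int\omega\,d\x_V=0$ almost everywhere. For $V\notin\M$, pair $D_Vu=0$ with
$\psi(\x_V)\prod_{j\notin V}\varphi_j(x_j)$ and let the test function $\psi$
tend to $1$ in $L_2$. Therefore $\omega=0$ and $u=0$. Boundary points $\xib$ are
covered by continuity.

(b) By \eqref{H}, $(\Omega,K_M(\cdot,\xib))=\Omega(\xib)$ for all
$\Omega\in\Hb^m$ and $\xib\in I^m$. As a function of $\x$, the term
$K_{U^c}k_U$ equals $K_M(\x,\xib\vee\e_U)\prod_{j\in U}\xi_j$. For $U\in\M$ it is
orthogonal to $\Hb^m_\M$, since $\xib\vee\e_U\in S_U$. Hence
$$(\Omega,\G_\M(\cdot,\xib))=\Omega(\xib),\qquad\Omega\in\Hb^m_\M,\quad
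\xib\in I^m.$$
The map $\xib\mapsto\G_\M(\cdot,\xib)$ is continuous from $I^m$ to $\Hb^m_\M$.
Integrating it, we get $g\in\Hb^m_\M$ and $(\Omega,g)=\int\Omega\,d\mu$ for
$\Omega\in\Hb^m_\M$. In particular, $\|g\|^2=\lambda$. The integral constraint
is now $(\Omega,g)=1$. It forces $\lambda>0$ and, by the Cauchy--Schwarz
inequality, $\|\Omega\|^2\geq1/\lambda$, with equality exactly when
$\Omega=g/\lambda$.
\end{proof}

\section{Application to testing independence}

Let $\mathbb{F}_n$ be the empirical df of $n$ independent observations from the
uniform distribution on $I^m$, and let $\mathbb{F}_{j,n}$ be its margins. When
the true margins are known for $j\in V$ and estimated for $j\notin V$, tests of
independence are built from the process
$$W_{V,n}(\x)=\sqrt n\Bigl(\mathbb{F}_n(\x)-\prod_{j\in V}x_j
\prod_{j\notin V}\mathbb{F}_{j,n}(x_j)\Bigr).$$
\citet[Th.~2]{ns10} identify its limiting covariance by comparing the faces on
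which the process and the Green function vanish. We compute the covariance
directly, by the usual linearization. The only input is the theorem of
\citet{neu}: the process $\alpha_n=W_{M,n}$ converges weakly in the Skorohod
space $D(I^m)$ to a centered Gaussian process $B$ with continuous paths and
covariance $K_M-k_M$.

\begin{theorem}[\citealp{ns10}]
Let $V\subset M$ and $\M_V=\{M\}\cup\{M\setminus\{j\}:j\notin V\}$. Then
$W_{V,n}$ has a centered Gaussian weak limit in $D(I^m)$, whose covariance is
$\G_{\M_V}$.
\end{theorem}

\begin{proof}
Put $T_jf(\x)=f(\x\vee\e_{M\setminus\{j\}})\prod_{i\neq j}x_i$. Substituting
$\mathbb{F}_{j,n}(x_j)=x_j+n^{-1/2}\alpha_n(\x\vee\e_{M\setminus\{j\}})$ and using
$|n^{-1/2}\alpha_n|\leq1$, we obtain
$$\sup\Bigl|W_{V,n}-\alpha_n+\sum_{j\notin V}T_j\alpha_n\Bigr|
\leq2^mn^{-1/2}\sup|\alpha_n|^2.$$
The right-hand side tends to zero in probability. The operators $T_j$ are
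bounded in the uniform norm, and Skorohod convergence to a continuous function
is uniform. By the continuous mapping theorem, $W_{V,n}$ therefore converges
weakly to the centered Gaussian process $B-\sum_{j\notin V}T_jB$.

Let $c_j=(K_j-k_j)k_{M\setminus\{j\}}$. Applying $T_j$ in the variable $\xib$ to
$K_M-k_M$ gives $\mathbf{E}[B(\x)\,T_jB(\xib)]=c_j$. Applying $T_i$ in the
variable $\x$ then shows that $\mathbf{E}[T_iB(\x)\,T_jB(\xib)]$ equals $c_j$ if
$i=j$ and $0$ otherwise. So the limit has covariance
$$K_M-k_M-\sum_{j\notin V}c_j
=K_M-\sum_{j\notin V}K_jk_{M\setminus\{j\}}-(1-|V^c|)k_M.$$
This is \eqref{G} for $\M=\M_V$, since \eqref{rec} gives
$a_{M\setminus\{j\}}=1$ for $j\notin V$ and $a_M=1-|V^c|$.
\end{proof}

\end{document}
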